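\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\x}{\mathbf x}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rev}{\mathrm{rev}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{\large\bf Identifiability and Consistent Selection of the Order\\ for Categorical Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the order of the response categories in a multinomial logistic model is unknown, it can be estimated by maximum likelihood. Wang and Yang showed that the true order attains the maximum log-likelihood up to $o(N)$, which leaves open whether it is the order selected. We show that the known equivalences among orders are the only ones unless the model is saturated, and that, on every design and for almost every parameter, the selected order is eventually equivalent to the true one. We also describe the exceptional parameters. With one covariate, this takes two settings under proportional odds, three for continuation-ratio models, and at most eight for cumulative models with nonzero slopes, whatever the number of categories. The probability of a wrong selection decays exponentially, with an exponent that matches a two-point lower bound, and the $o(N)$ term has exact order $\log\log N$. Over a covariate range of small width $\delta$, the required sample size is of order $\delta^{-2}$ with proportional odds and, generically, $\delta^{-4}$ without them.
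\end{abstract}

\section{Introduction}\label{sec:intro}

Most regression models for a categorical response require the categories to be listed in some order, and in many applications the right order is not known. \cite{wang2025} proposed to treat it as a parameter and to select it by likelihood. In this paper, we determine when that selection is correct and how many observations it needs.

We use the models of \cite{bu2020}. There are $J\ge3$ categories and $m$ distinct settings $\x_1,\ldots,\x_m\in\R^d$, with positive category probabilities $\pi_{i1},\ldots,\pi_{iJ}$ at $\x_i$. The {\it baseline-category}, {\it cumulative}, {\it adjacent-categories}, and {\it continuation-ratio} logits are, respectively,
\begin{equation}\label{eq:logits}
\log\frac{\pi_{ij}}{\pi_{iJ}},\qquad
\log\frac{\pi_{i1}+\cdots+\pi_{ij}}{\pi_{i,j+1}+\cdots+\pi_{iJ}},\qquad
\log\frac{\pi_{ij}}{\pi_{i,j+1}},\qquad
\log\frac{\pi_{ij}}{\pi_{i,j+1}+\cdots+\pi_{iJ}},
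\end{equation}
for $j=1,\ldots,J-1$. A model with partial proportional odds ({\it ppo}) sets the logits of one of these types equal to
\begin{equation}\label{eq:eta}
\eta_{ij}={\mathbf h}^T(\x_i)\boldsymbol\beta_j+{\mathbf h}_c^T(\x_i)\boldsymbol\zeta ,
\end{equation}
where ${\mathbf h}$ and ${\mathbf h}_c$ are known and ${\mathbf h}$ contains an intercept. The cases ${\mathbf h}\equiv1$ and ${\mathbf h}_c\equiv0$ give proportional odds ({\it po}) and nonproportional odds ({\it npo}). The parameter $\bt=(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_{J-1},\boldsymbol\zeta)$ ranges over an open convex set $\Theta$. The only restriction is that $\eta_{i1}<\cdots<\eta_{i,J-1}$ in cumulative models.

Some reorderings leave the model unchanged. Invariance of the cumulative po model under reversal goes back to \cite{mccullagh1980}. \cite{peyhardi2015} derived invariances for all four types and general links, and distinguished the reversible types from the continuation-ratio type. \citet[Theorems 2.2--2.7]{wang2025} gave explicit parameter transformations for the logit models. These theorems give sufficient conditions for equivalence. The claim there that all orders are distinguishable in continuation-ratio po and ppo models rests on a simulation. In related work, \cite{ni2022} estimated a label permutation in a cumulative po model. That paper proves generic identifiability of a causal direction, and examines recovery of the permutation numerically.

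The main result of \citet[Theorem 3.1]{wang2025} is that, with $N$ observations, the log-likelihood maximized over parameters and orders exceeds its value at the truth by $o(N)$ almost surely. This does not show that the selected order is correct, since it also holds when the covariates have no effect and all orders fit equally well. Their simulations also contain wrong orders that stay competitive at very large $N$.

We strengthen that theorem in three steps. First, in Section~\ref{sec:ident}, we find which orders can reproduce the true distribution. The known list of equivalences is complete for every unsaturated model, and almost every parameter identifies the order up to that list. Under mild conditions on the design, we give explicit criteria for individual parameters. Second, in Section~\ref{sec:consist}, we prove strong consistency of the selected order, with a finite-sample error bound and a matching lower bound, and we replace $o(N)$ by the exact rate. Third, in Section~\ref{sec:range}, we compute the error exponent for a narrow covariate range. Table~\ref{tab:summary} collects the results for one covariate. Its entries 2 and 3 are the smallest possible. We do not know whether 8 is, but for $J\geq4$ it cannot be lowered below 6.

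\begin{table}[ht]
\caption{\label{tab:summary}Identification of the Order When $\eta_j(x)=a_j+b_jx$}
\begin{center}
\small
\begin{tabular}{llcc}\hline
{\bf Model} & {\bf Identified if and only if} & {\bf Settings} & {\bf $N$ for range $\delta$}\\ \hline
All four types, po & the common slope is nonzero & 2 & $\delta^{-2}$\\
Continuation-ratio npo & no two consecutive $b_j$ are zero & 3 & $\delta^{-4}$\\
Cumulative npo, & $\eta_j+\eta_k\not\equiv0$ for $k\ge j+2$ & 8 & $\delta^{-4}$\\
\quad all $b_j\ne0$ & & (3 for a.e.\ $\bt$) & (for a.e.\ $\bt$)\\ \hline
\end{tabular}
\end{center}
\end{table}

\section{Identifiability of Orders of Response Categories}\label{sec:ident}

By a {\it table} we mean an $m\times J$ matrix $P=(p_{ij})$ with positive entries and unit row sums. Its columns are $p_1,\ldots,p_J\in\R^m$. Functions of vectors act coordinatewise, and a vector is {\it constant} if its coordinates are equal. An order is a member $\sigma$ of the permutation group $\PP$ of $\{1,\ldots,J\}$, with $\sigma(k)$ the category in position $k$. The pair $(\bt,\sigma)$ generates the table $P(\bt,\sigma)$ with $p_{i\sigma(k)}=\pi_{ik}(\bt)$. Let $\M_\sigma=\{P(\bt,\sigma):\bt\in\Theta\}$.

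We write $\sigma_1\sim\sigma_2$ if $\M_{\sigma_1}=\M_{\sigma_2}$. By Corollary~\ref{cor:consist} below, this holds exactly when the two orders have the same maximized likelihood for all data. For the true pair $(\bt_0,\sigma_0)$, let $P_0=P(\bt_0,\sigma_0)$, and let
\[
\I_0=\{\sigma\in\PP: P_0\in\M_\sigma\}
\]
be the set of {\it compatible} orders. It contains the equivalence class of $\sigma_0$, and it can be larger.

\subsection{General ppo models}

Let $H\subseteq\R^m$ be the space of vectors $({\mathbf h}^T(\x_i)\boldsymbol\beta)_i$, and let $K\supseteq H$ be the space of vectors $({\mathbf h}^T(\x_i)\boldsymbol\beta+{\mathbf h}_c^T(\x_i)\boldsymbol\zeta)_i$. If $K=H$, the model is an npo model. Let $\gamma^\sigma(P)=(\gamma_1,\ldots,\gamma_{J-1})$ be the logits \eqref{eq:logits} computed from $p_{\sigma(1)},\ldots,p_{\sigma(J)}$. The map $\gamma^\sigma$ is an analytic diffeomorphism from the set of tables onto an open subset of $\R^{m\times(J-1)}$, and
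\begin{equation}\label{eq:M}
\M_\sigma=\{P:\gamma^\sigma(P)\in\LL\},\qquad
\LL=\{(\gamma_1,\ldots,\gamma_{J-1}):\gamma_1\in K,\ \gamma_k-\gamma_1\in H\text{ for all }k\}.
\end{equation}

Put $\rev(k)=J+1-k$, and define a subgroup $G$ of $\PP$ as follows.
\begin{center}
\begin{tabular}{lcc}\hline
 & $K\ne H$ & $K=H$\\ \hline
Baseline-category & $\{g:g(J)=J\}$ & $\PP$\\
Cumulative & $\{\id,\rev\}$ & $\{\id,\rev\}$\\
Adjacent-categories & $\{\id,\rev\}$ & $\PP$\\
Continuation-ratio & $\{\id\}$ & $\{\id,(J-1,J)\}$\\ \hline
\end{tabular}
\end{center}
The known invariances state that $\M_{\sigma g}=\M_\sigma$ for all $g\in G$ \citep[Theorems 2.2--2.7 and their proofs]{wang2025}. We say that the true order is {\it identified} if $\I_0=\sigma_0G$. We call the model {\it saturated} if $K=H$ and the distinct vectors among ${\mathbf h}(\x_1),\ldots,{\mathbf h}(\x_m)$ are linearly independent.

\begin{thm}\label{thm:class}
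Consider any of the four logit models, with any settings. If the model is saturated, all orders are equivalent. Otherwise, $\sigma_1\sim\sigma_2$ if and only if $\sigma_1^{-1}\sigma_2\in G$, and the true order is identified for all $\bt_0$ outside a relatively closed subset of $\Theta$ of Lebesgue measure zero.
\end{thm}

In particular, no two orders are equivalent in a continuation-ratio model with $K\ne H$. All proofs are given in the Supplementary Material.

Theorem~\ref{thm:class} does not tell us whether a given parameter is exceptional, and we turn to that question next. From now on, $\eta_j=(\eta_{ij})_i$ and $z=({\mathbf h}_c^T(\x_i)\boldsymbol\zeta)_i$ are evaluated at $\bt_0$.

\begin{thm}\label{thm:loglinear}
Consider the baseline-category or adjacent-categories logit model with $K\ne H$. The true order is identified if and only if $z\notin H$.
\end{thm}

This case is linear algebra. For the related partial credit model, \cite{tutz2019} notes that reversal is the only invariance.

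\subsection{Models with proportional odds}

\begin{thm}\label{thm:po}
Consider the cumulative or continuation-ratio logit model with po and $K\ne H$. The true order is identified if and only if $z$ is not constant.
\end{thm}

Thus two settings suffice in all four po models. The proof uses the classical monotone likelihood ratio property \citep{karlin1968}, together with a separate argument that rules out reversal for continuation ratios.

\subsection{Models without proportional odds}

Call a setting $\x_{i_0}$ {\it central} if there are $\lambda_1,\ldots,\lambda_m>0$ such that $v_{i_0}=\sum_i\lambda_iv_i$ for every $v\in K$. In a {\it main-effects} model, where $K$ consists of the affine functions of $\x$, this means that $\x_{i_0}$ lies in the relative interior of the convex hull of the settings.

\begin{lemma}\label{lem:jensen}
Suppose there is a central setting. If $v^{(1)},\ldots,v^{(r)}\in K$ and $\sum_s\exp(v^{(s)})=1$, then every $v^{(s)}$ is constant.
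\end{lemma}

\begin{thm}\label{thm:cr}
Consider the continuation-ratio logit model, and suppose there is a central setting.
\begin{itemize}
\item[(i)] If $K=H$, then $\I_0=\sigma_0G_0$. Here $G_0$ is generated by $(J-1,J)$ and by the transpositions $(j,j+1)$, $j\le J-2$, for which $\eta_j$ and $\eta_{j+1}$ are both constant. Hence the true order is identified if and only if no two consecutive $\eta_j$ are constant.
\item[(ii)] If $z\notin H$, the true order is identified.
\end{itemize}
\end{thm}

For a main-effects npo model, the vertices of a simplex and one interior point therefore suffice, whereas the $d+1$ vertices alone give a saturated model. The central setting cannot simply be dropped. If all the $\eta_j$ depend only on one factor of a two-level factorial design, every order is compatible.

Cumulative models require more. There, two orders express one category probability as two differences of logistic functions, which leads to the next lemma. An {\it eight-level grid} is a set $A_1\times\cdots\times A_d\subset\R^d$ with $|A_1|=\cdots=|A_d|=8$.

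\begin{lemma}\label{lem:tanh}
Let $\ell_1,\ldots,\ell_4$ be affine functions on $\R^d$, not all constant. If $\sum_{k=1}^4\tanh\ell_k$ vanishes on an eight-level grid, then the four functions split into two pairs, each of which sums to zero identically.
\end{lemma}

For a sum that vanishes everywhere, this conclusion is known \citep{sussmann1992}, and we obtain that step from complex poles, as in \cite{fefferman1994}. For arbitrary weights, expansion into exponentials shows that $2^4$ zeros on a line force the sum to vanish there \citep{xia2025}. We use the equal weights to reduce this number to eight.

A run of two or more consecutive categories in an order is {\it balanced} if, under $P_0$ and at every setting, the categories before it and the categories after it have the same total probability. The run of all $J$ categories is always balanced.

\begin{thm}\label{thm:cum}
Consider a main-effects cumulative logit model whose settings include an eight-level grid. If $J=3$, it is enough that there be a central setting.
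\begin{itemize}
\item[(i)] Suppose $K=H$ and no $\eta_j$ is constant. Then $\I_0$ consists of the orders obtained from $\sigma_0$ by successively reversing balanced runs. Hence the true order is identified if and only if $\eta_j+\eta_k\ne0$ whenever $j\ge1$ and $j+2\le k\le J-1$.
\item[(ii)] If $z\notin H$, the true order is identified.
\end{itemize}
\end{thm}

With one covariate, three settings suffice for almost every parameter by Theorem~\ref{thm:class}. They do not suffice for every parameter covered by Theorem~\ref{thm:cum}.

\begin{thm}\label{thm:five}
For every $J\ge4$, there is a main-effects cumulative npo model with one covariate, five settings, and all slopes positive, in which the true order is not identified.
\end{thm}

\section{Consistency and Optimality of the Selected Order}\label{sec:consist}

We adopt the sampling scheme of \cite{wang2025}. Each of $N$ independent observations falls at $\x_i$ with probability $w_i>0$, and its response is then drawn from row $i$ of $P_0$. With cell counts $Y_{ij}$, let
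\[
l_N(\bt,\sigma)=\sum_{i,j}Y_{ij}\log\pi_{i\sigma^{-1}(j)}(\bt),\qquad
L_N(\sigma)=\sup_{\bt\in\Theta}l_N(\bt,\sigma).
\]
Let $\hat\sigma_N$ be any maximizer of $L_N$. It also minimizes the AIC and the BIC, because all orders have the same number of parameters. Theorem 3.1 of \cite{wang2025} states that
\[
R_N=L_N(\hat\sigma_N)-l_N(\bt_0,\sigma_0)
\]
is $o(N)$ almost surely.

We measure the separation of $P_0$ from the incompatible orders by the Chernoff information,
\[
C(P,P')=-\log\min_{0\le s\le1}\sum_{i,j}w_i\,p_{ij}^s(p'_{ij})^{1-s},\qquad
\Gamma=\min_{\sigma\notin\I_0}\ \inf_{P\in\M_\sigma}C(P_0,P),
\]
with $\Gamma=\infty$ if $\I_0=\PP$.

\begin{thm}\label{thm:main}
The following hold for every design and every $(\bt_0,\sigma_0)$.
\begin{itemize}
\item[(i)] We have $\Gamma>0$, and for all $N\ge1$ and $0<t<1$,
\[
\Pr(\hat\sigma_N\notin\I_0)\le(1-t)^{-(mJ-1)}e^{-tN\Gamma}.
\]
In particular, almost surely $\hat\sigma_N\in\I_0$ for all large $N$.
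\item[(ii)] Suppose $\Gamma<\Gamma'<\infty$. There is a pair $(\bt_1,\sigma_1)$, with identified order and $\sigma_1G\cap\I_0=\emptyset$, such that every estimator $\tilde\sigma_N$ satisfies
\[
{\Pr}_{\bt_0,\sigma_0}(\tilde\sigma_N\notin\I_0)+{\Pr}_{\bt_1,\sigma_1}(\tilde\sigma_N\notin\sigma_1G)\ge\tfrac12e^{-2N\Gamma'}
\]
for all $N$. For all large $N$, the right side can be replaced by $e^{-N\Gamma'}$.
\item[(iii)] Almost surely, $\limsup_{N\to\infty}R_N/\log\log N=1$. If the true order is identified, then $2R_N$ converges in distribution to $\chi^2_{\dim\LL}$.
\end{itemize}
\end{thm}

Part (ii) compares $\hat\sigma_N$ with the hardest two-point problem at $P_0$, a benchmark of the kind used by \cite{cai2015}. Even if the truth were known to be one of two specified tables, no estimator could guarantee an exponent above $\Gamma'$ at both. The proofs of (i) and of the first statement in (iii) use only that $\LL$ is a nonzero linear space, so they also cover predictor functions that vary with $j$. Given Section~\ref{sec:ident}, the proof of Theorem~\ref{thm:main} needs only standard tools and an inequality of \cite{agrawal2020}.

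\begin{corollary}\label{cor:consist}
For every $\sigma\notin\I_0$, $\liminf_N N^{-1}\{L_N(\sigma_0)-L_N(\sigma)\}\ge\Gamma$ almost surely. If the true order is identified, then almost surely $\hat\sigma_N\in\sigma_0G$ for all large $N$. This applies to almost every $\bt_0$ in every unsaturated model, and to every $\bt_0$ that meets the criteria of Theorems~\ref{thm:loglinear}--\ref{thm:cum}.
\end{corollary}

Identification is also necessary. If it fails, orders from two different cosets of $G$ generate the same distribution, and no estimator of the coset is consistent under both.

\section{Range of Settings and Sample Size}\label{sec:range}

\cite{wang2025} observed that a wrong order can nearly reproduce the true probabilities, especially in npo models over a narrow range. We now quantify this effect.

Let $d=1$ and $x_i=\delta u_i$, where the distinct numbers $u_i$ and the weights $w_i$ are fixed. Fix $\eta_j(x)=a_j+b_jx$, with $a_1<\cdots<a_{J-1}$ in the cumulative case. Put $r=1$ for the four po models, where $b_j\equiv b$, and $r=2$ for the cumulative and continuation-ratio npo models. Assume $m\ge r+1$, so that
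\[
V_r=\min_{\deg q<r}\ \sum_iw_i\{u_i^r-q(u_i)\}^2>0,
\]
where $q$ runs over polynomials.

For $x$ near zero, let $g_\sigma(x)\in\R^{J-1}$ be the logits, in the order $\sigma$, of the true probabilities at $x$. Let $W_\sigma$ be the Fisher information matrix of one response at $x=0$ with respect to these logits, which is positive definite. Define $\kappa=\min_{\sigma\notin\sigma_0G}\kappa_\sigma$, where
\[
\kappa_\sigma=
\begin{cases}
\frac18\min_{c\in\R}\{g_\sigma'(0)-c{\mathbf 1}\}^TW_\sigma\{g_\sigma'(0)-c{\mathbf 1}\}, & r=1,\\[3pt]
\frac1{32}\,g_\sigma''(0)^TW_\sigma\,g_\sigma''(0), & r=2.
\end{cases}
\]

\begin{thm}\label{thm:range}
(i) We have $\kappa>0$ in the po models if $b\ne0$, in the continuation-ratio npo model if no two consecutive $b_j$ are zero, and in the cumulative npo model for almost every $(a_j,b_j)_j$.

(ii) If $\kappa>0$, the true order is identified for all small $\delta>0$, and
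\[
\Gamma=\kappa V_r\delta^{2r}\{1+o(1)\}\qquad\text{as }\delta\to0 .
\]
\end{thm}

Fix $0<\alpha<1/4$. By Theorem~\ref{thm:main}(i) with $t=1/2$, the error probability of $\hat\sigma_N$ is at most $\alpha$ once $N\ge2\{\log(1/\alpha)+(mJ-1)\log2\}/\Gamma$. By Theorem~\ref{thm:main}(ii), if $N<\log\{1/(4\alpha)\}/(2\Gamma)$, there is an alternative such that no estimator has error at most $\alpha$ under both it and the truth. The required sample size is therefore of exact order $\delta^{-2r}$. For small $\delta$, halving the range multiplies it by about $4$ in a po model and by about $16$ in an npo model.

The design enters the leading term only through $V_r$. For $u_i\in[-1,1]$, we have $V_1\le\sum_iw_iu_i^2\le1$ and $V_2\le\sum_iw_i(u_i^2-\frac12)^2\le\frac14$. Equality holds for equal weights at $\pm1$ when $r=1$, and for weights $\frac14,\frac12,\frac14$ at $-1,0,1$ when $r=2$. These classical designs for discriminating between polynomial regressions \citep[cf.][]{atkinson1975} thus maximize the leading term, whatever $J$ and $\bt_0$ are.

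As an illustration, take the trauma simulations in Section 4.3 of \cite{wang2025}. For $m$ equally weighted settings with common spacing $s$, we have $V_2\delta^4=s^4(m^2-1)(m^2-4)/180$. This equals $1$ for the doses $\{1,2,3,4\}$, about $0.60$ for $\{1,1.25,\ldots,4\}$, and $357$ for $\{1,\ldots,16\}$. The figures are only indicative, because the expansion is local. They agree with the reported finding that widening the range helps and refining it does not.

\section{Discussion}

A wrong order can remain competitive for three reasons. It may be equivalent to the true order, as classified in Theorem~\ref{thm:class}. It may be compatible only at the parameter in hand, as in Theorems~\ref{thm:cr} and~\ref{thm:cum}. Or it may be incompatible but close, in which case it is eventually rejected, at the cost given in Section~\ref{sec:range}. Only the third problem is removed by a larger sample.

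One constant remains open. For cumulative npo models with one covariate and $J\ge4$, the least $m$ for which the conclusion of Theorem~\ref{thm:cum}(i) holds on every $m$-point design is $6$, $7$, or $8$. We have not determined which. For the same models, the rate $\delta^{-4}$ is proved for almost every parameter only.

\clearpage
\centerline{\large\bf Supplementary Material}
\bigskip
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

By relabeling the categories, we take $\sigma_0=\id$ throughout. We write $\rho(y)=e^y/(1+e^y)$.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
In a saturated model, $H$ consists of all vectors whose coordinates agree whenever the ${\mathbf h}(\x_i)$ agree. By \eqref{eq:M}, $\M_\sigma$ then consists of all tables whose rows agree whenever the ${\mathbf h}(\x_i)$ agree, and this set does not depend on $\sigma$.

Now let the model be unsaturated. We first observe that the following statement is false:
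\begin{equation}\label{eq:alg}
v\in H\ \text{ and }\ v^2\in H\qquad\text{for every }v\in K.
\end{equation}
Otherwise, $K=H$ and, by polarization, $H$ is closed under products. Since $H$ contains the constants and separates settings with different ${\mathbf h}(\x_i)$, it would contain the indicator of each set of settings with a common ${\mathbf h}(\x_i)$. The model would then be saturated.

We claim that
\begin{equation}\label{eq:claim}
\M_{\id}\subseteq\M_\sigma\quad\text{implies}\quad\sigma\in G.
\end{equation}
For baseline-category and adjacent-categories logits, this is trivial if $K=H$. If $K\ne H$, it follows from Theorem~\ref{thm:loglinear}, whose proof is independent of this one. We treat the other two types in Steps 1--3, assuming $\M_\id\subseteq\M_\sigma$. We use the fact that limits and derivatives of curves in $H$ lie in $H$.

{\it Step 1: cumulative logits, $J=3$.} Suppose category 2 is not in the middle. After reversing $\sigma$ if necessary, $\sigma(1)=2$. For $v\in K$ and $t\in\R$, take the table in $\M_\id$ with logits $tv-1$ and $tv+1$. Its middle column is $\sinh1/(\cosh tv+\cosh1)$, so its logits in the order $\sigma$ are
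\[
\gamma_1=\log\sinh1-\log(\cosh tv+e^{-1}),\qquad\gamma_2=1\pm tv .
\]
Hence $\log(\cosh tv+e^{-1})\pm tv\in H$ for all $t$. The first two derivatives at $t=0$ give \eqref{eq:alg}, a contradiction. So $\sigma(2)=2$.

{\it Step 2: continuation-ratio logits, $J=3$.} Suppose $\sigma(1)\ne1$. Put $\epsilon=1$ if $\sigma(1)=2$, and $\epsilon=-1$ if $\sigma(1)=3$. Take the table with logits $a+tv$ and $tv$, where $a\in\R$ and $v\in K$. In the order $\sigma$,
\[
\gamma_2=\pm\{a+tv+\log(1+e^{\epsilon tv})\},\qquad\text{and}\qquad\gamma_1\to\epsilon tv\ \text{ as }a\to-\infty .
\]
Since $\gamma_2-\gamma_1\in H$ and $H$ contains the constants, $tv+\log(1+e^{\epsilon tv})\pm tv\in H$ for all $t$. The first two derivatives at zero are $(1+\epsilon/2\pm1)v$ and $v^2/4$. Both coefficients are nonzero, which gives \eqref{eq:alg} again. So $\sigma(1)=1$. Moreover, if $\sigma=(2,3)$, the logits $(v,v)$ become $(v,-v)$, which forces $K=H$.

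{\it Step 3: general $J$.} Fix categories $j_1<j_2<j_3$. Let $P^*$ be any three-category table of the model with the same $H$ and $K$, with logits $\eta_1^*,\eta_2^*$. We construct tables in $\M_\id$ whose columns $j_1,j_2,j_3$ tend to $P^*$ and whose other columns tend to zero.

For cumulative logits, let the $j$th logit be $\eta_1^*+c_j$ for $j<j_2$ and $\eta_2^*+c_j$ for $j\ge j_2$, with constants $c_1<\cdots<c_{J-1}$. Let $c_j$ tend to $-\infty$ for $j<j_1$, to $0$ for $j_1\le j<j_3$, and to $+\infty$ for $j\ge j_3$. For continuation ratios, let logits $j_1$ and $j_2$ be $\eta_1^*$ and $\eta_2^*$. Let every other logit be $\eta_1^*+c_j$, where $c_j\to+\infty$ if $j=j_3$ and $c_j\to-\infty$ otherwise.

Consider the logits in the order $\sigma$ at the first two of the three positions occupied by $j_1,j_2,j_3$. They converge to the logits of $P^*$ in the order that $\sigma$ induces on this triple. By \eqref{eq:M}, $P^*$ belongs to the three-category model with the induced order. As $P^*$ was arbitrary, Steps 1 and 2 apply to every triple.

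For cumulative logits, every triple keeps its middle element, so $\sigma$ is monotone. For continuation ratios, every triple keeps its first element, so $\sigma(k)=k$ for $k\le J-2$. If $K\ne H$, every triple keeps its whole order, so $\sigma=\id$. This proves \eqref{eq:claim}, and with the known invariances it gives the classification of equivalent orders.

{\it Step 4: almost every parameter.} Let $\sigma\notin G$. The projection of $\gamma^\sigma(P(\bt,\id))$ on $\LL^\perp$ is a real-analytic function of $\bt$ on the connected open set $\Theta$. By \eqref{eq:claim}, it is not identically zero. Its zero set, which is the set of parameters for which $\sigma$ is compatible, is therefore relatively closed and of measure zero. Take the union over $\sigma\notin G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loglinear}]
If $z\in H$, all the vectors $\log(p_j/p_k)$ lie in $H$, so $\I_0=\PP\ne G$. Now let $z\notin H$ and $\sigma\in\I_0$.

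For baseline-category logits, suppose $\sigma(J)\ne J$, and choose $j\notin\{J,\sigma(J)\}$. Then $\eta_j=\log(p_j/p_J)$ is a difference of two logits in the order $\sigma$, so it lies in $H$. As $\eta_j-z\in H$, this is a contradiction.

For adjacent-categories logits, the $k$th logit in the order $\sigma$ equals $\{\sigma(k+1)-\sigma(k)\}z$ modulo $H$. Thus $\sigma(k+1)-\sigma(k)$ does not depend on $k$, and $\sigma\in\{\id,\rev\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:po}]
If $z$ is constant, all rows of $P_0$ agree and $\I_0=\PP\neq G$. Suppose instead that $z_i<z_{i'}$ for some $i,i'$. Let $\pi_j(y)$ be the probabilities with logits $\beta_j+y$, and put $\rho_j=\rho(\beta_j+y)$ and $s_j=(\log\pi_j)'$. For cumulative logits, with $\rho_0=0$ and $\rho_J=1$, we have $s_j=1-\rho_{j-1}-\rho_j$. For continuation ratios, $s_j=1-\sum_{k\le j}\rho_k$ for $j<J$, and $s_J=-\sum_{k<J}\rho_k$. In both cases,
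\begin{equation}\label{eq:score}
s_1(y)>s_2(y)>\cdots>s_J(y).
\end{equation}
Integrating from $z_i$ to $z_{i'}$ shows that $p_{i'j}/p_{ij}$ is strictly decreasing in $j$. If $\sigma\in\I_0$, the same argument shows that $p_{i'\sigma(k)}/p_{i\sigma(k)}$ is monotone in $k$. Hence $\sigma\in\{\id,\rev\}$.

It remains to exclude $\rev$ for continuation ratios. In the reversed order, the last logit minus the first is
\[
\Phi(y)=\log\frac{\pi_2}{\pi_1}-\logit\pi_J
=\beta_2-\beta_1-\log(1+e^{\beta_2+y})+\log\Big\{\prod_{k<J}(1+e^{\beta_k+y})-1\Big\}.
\]
The expression in braces is a polynomial in $e^y$ with positive coefficients and no constant term, so its logarithmic derivative is at least one. Thus
\begin{equation}\label{eq:Phi}
\Phi'(y)\ge1-\rho_2>0 .
\end{equation}
Compatibility of $\rev$ would require $\Phi(z_i)=\Phi(z_{i'})$, which is impossible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jensen}]
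The $\lambda_i$ sum to one, because $K$ contains the constants. By Jensen's inequality,
\[
1=\sum_s\sum_i\lambda_i\exp(v^{(s)}_i)\ge\sum_s\exp\Big(\sum_i\lambda_iv^{(s)}_i\Big)=\sum_s\exp(v^{(s)}_{i_0})=1 .
\]
Equality holds for each $s$. Since all $\lambda_i>0$, each $v^{(s)}$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
(i) The orbits of $G_0$ are intervals, which we call blocks, and $G_0$ consists of all permutations that preserve each block. We use induction on $J$, starting from $J=2$, where both orders are compatible.

Let $J\ge3$, and let $B$ be the block containing 1. A category $k\ge2$ lies in $B$ if and only if $\eta_1,\ldots,\eta_{k^*}$ are constant, where $k^*=\min(k,J-1)\ge2$. We claim that $\logit p_k\in H$ if and only if $k\in B$. This is clear for $k=1$. If $k\ge2$ and $k\in B$, then $p_k$ is constant, so $\logit p_k\in H$.

Conversely, let $k\ge2$ and $\gamma=\logit p_k\in H$. Put $\xi_j=\eta_j$ for $j<k$, and $\xi_k=-\eta_k$ if $k<J$. Then $1/p_k=\prod_{j\le k^*}(1+e^{\xi_j})$, so
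\begin{equation}\label{eq:lse}
e^{-\gamma}=\sum_{\emptyset\ne S\subseteq\{1,\ldots,k^*\}}\exp\Big(\sum_{j\in S}\xi_j\Big).
\end{equation}
By Lemma~\ref{lem:jensen}, $\gamma+\sum_{j\in S}\xi_j$ is constant for every nonempty $S$. Comparing $S=\{j,j'\}$ with $S=\{j'\}$ shows that each $\xi_j$ is constant. Hence $k\in B$, which proves the claim.

An order $\sigma$ is compatible if and only if $\logit p_{\sigma(1)}\in H$ and $(\sigma(2),\ldots,\sigma(J))$ is compatible with the table conditioned on the response not being $\sigma(1)$. For $\sigma(1)\in B$, consider that conditional table in its natural order.
\begin{itemize}
\item If $B=\{1\}$, its logits are $\eta_2,\ldots,\eta_{J-1}$.
\item If $B=\{1,\ldots,J\}$, all its logits are constant.
\item Otherwise, $B=\{1,\ldots,n\}$ with $2\le n\le J-2$, and $\eta_{n+1}$ is not constant. Its logits are $n-1$ constants followed by $\eta_{n+1},\ldots,\eta_{J-1}$.
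\end{itemize}
In each case, it belongs to the npo model with $J-1$ categories, and its blocks are the original ones with $\sigma(1)$ deleted. The induction hypothesis now gives $\I_0=G_0$.

(ii) Since $\eta_j-z\in H$, no $\eta_j$ is constant. A compatible order is also compatible in the larger npo model obtained by replacing $H$ with $K$. By (i), it is $\id$ or $(J-1,J)$. In the latter order, the first and last logits are $\eta_1$ and $-\eta_{J-1}$. Their difference equals $2z$ modulo $H$, so that order is not compatible.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tanh}]
Let $f=\sum_k\tanh\ell_k$.

{\it Step 1: if $d=1$ and $f$ has eight distinct zeros, then $f\equiv0$.} This step allows all the $\ell_k$ to be constant. Put $s=\sum_k\ell_k$ and $y_k=s-2\ell_k$, so that $\sum_ky_k=2s$. Expanding into exponentials gives
\[
\Psi:=4f\prod_k\cosh\ell_k=\frac14\sum_{\epsilon\in\{\pm1\}^4}\Big(\sum_k\epsilon_k\Big)e^{\sum_k\epsilon_k\ell_k}=2\sinh s+\sum_{k=1}^4\sinh y_k .
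\]
Suppose $\Psi\not\equiv0$. By Descartes' rule of signs \citep[see][]{jameson2006}, a nonzero real exponential sum has no more real zeros than there are sign changes in its coefficients, listed by increasing exponent. So $\Psi$ has at least eight sign changes, and at least nine distinct exponents.

The exponents are plus and minus the slopes of $s,y_1,\ldots,y_4$. These five slopes must therefore have distinct absolute values. The two extreme exponents then come from a single $\sinh$ term, and their coefficients have opposite signs. The number of sign changes is thus odd, so it is nine. It follows that the five slopes are nonzero and alternate in sign when listed by decreasing absolute value. After replacing every $\ell_k$ by $-\ell_k$ if necessary, they are
\[
\lambda_1,\ -\lambda_2,\ \lambda_3,\ -\lambda_4,\ \lambda_5,\qquad\lambda_1>\cdots>\lambda_5>0 .
\]
The slope of $s$ is not $-\lambda_2$, because $2s=\sum_ky_k$ would then give $-2\lambda_2=\lambda_1+\lambda_3-\lambda_4+\lambda_5>0$. Hence, for some real $t_k$,
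\[
\Psi(x)=\sum_{k=1}^5(-1)^{k-1}c_k\sinh\{\lambda_k(x-t_k)\},\qquad c_k\in\{1,2\},\quad c_2=1 .
\]

Write $\partial=d/dx$. By Rolle's theorem, an operator $\partial-\lambda=e^{\lambda x}\partial\, e^{-\lambda x}$ reduces the number of distinct real zeros by at most one. Therefore
\[
\prod_{n=3}^5(\partial^2-\lambda_n^2)\,\Psi=C_1\sinh\{\lambda_1(x-t_1)\}-C_2\sinh\{\lambda_2(x-t_2)\}
\]
has at least two zeros. Here $C_k=c_k\prod_{n=3}^5(\lambda_k^2-\lambda_n^2)$, so $c=C_2/C_1\in(0,1)$. The zeros are those of
\[
\lambda_1(x-t_1)-\arsinh\big[c\sinh\{\lambda_2(x-t_2)\}\big].
\]
Since $c\cosh y\le(1+c^2\sinh^2y)^{1/2}$ for all $y$, this function has derivative at least $\lambda_1-\lambda_2>0$. It has only one zero, a contradiction.

{\it Step 2: $f\equiv0$ on $\R^d$.} Applying Step 1 in the first coordinate shows that $f$ vanishes on $\R\times A_2\times\cdots\times A_d$. Repeat this for the other coordinates.

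{\it Step 3: the pairing.} It suffices to find $j\ne k$ with $\ell_j+\ell_k\equiv0$, since the other two terms of $f$ must then cancel as well. Suppose there is no such pair. Restrict to a line on which some $\ell_k$ is nonconstant and no sum $\ell_j+\ell_k$ with $j\neq k$ vanishes identically. Say $\ell_1$ has the largest absolute slope on this line, and choose $\xi\in\mathbb C$ with $\ell_1(\xi)=\mathrm i\pi/2$.

Then $|\mathrm{Im}\,\ell_k(\xi)|\le\pi/2$ for all $k$. So $\tanh\ell_k$ has a pole at $\xi$ only if $\ell_k(\xi)=\pm\ell_1(\xi)$. As $\xi$ is not real, this means $\ell_k=\pm\ell_1$ on the line. The minus sign is excluded, so the meromorphic continuation of $f$ has a pole at $\xi$. This contradicts $f\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cum}]
(i) Write $F_j=p_1+\cdots+p_j$, with $F_0=0$. The run in positions $l+1,\ldots,k$ is balanced if and only if $F_l+F_k=1$. This means either $(l,k)=(0,J)$, or $1\le l<k\le J-1$ and $\eta_l+\eta_k=0$. Reversing the run replaces $F_j$, for $l<j<k$, by
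\[
F_l+F_k-F_{l+k-j}=1-F_{l+k-j}.
\]
It thus replaces $\eta_j$ by $-\eta_{l+k-j}$. Let $\mathcal R$ be the set of orders reachable by such reversals. Every order in $\mathcal R$ is compatible and has nonconstant logits.

Next we show that $\logit p_j\notin H$ for $1<j<J$. Let $u=e^{\eta_{j-1}}$, $v=e^{-\eta_j}$, and $t=p_j/(1-p_j)$. These are the odds of three probabilities that sum to one. Clearing denominators gives
\[
uv+ut+vt+2uvt=1 .
\]
There is a central setting, since an interior grid point is central. If $\log t\in H$, Lemma~\ref{lem:jensen} shows that $vt$ and $uvt$ are constant. Then $\eta_{j-1}$ is constant, contrary to assumption. Consequently,
\begin{equation}\label{eq:ends}
\{\sigma(1),\sigma(J)\}=\{1,J\}\qquad\text{for every }\sigma\in\I_0 .
\end{equation}
For $J=3$, this completes the proof without using the grid.

Suppose $\sigma\in\I_0\setminus\mathcal R$. Choose an order in $\mathcal R$ that agrees with $\sigma$ on the longest initial segment, of length $l$. This order satisfies the same hypotheses as the true order and generates the same set $\mathcal R$. We may therefore relabel so that it is $\id$. Then $k=\sigma(l+1)\ge l+2$. We show that the run $l+1,\ldots,k$ is balanced.

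If $l=0$, then $k=J$ by \eqref{eq:ends}, and the run is balanced. If $l\ge1$, then $\sigma(J)=J$ by \eqref{eq:ends}, so $k<J$. The $(l+1)$th logit $\gamma$ in the order $\sigma$ is affine, and $\rho(\gamma)=F_l+F_k-F_{k-1}$. Since $2\rho(y)-1=\tanh(y/2)$,
\[
\tanh\frac{\eta_l}2+\tanh\frac{\eta_k}2+\tanh\frac{-\eta_{k-1}}2+\tanh\frac{-\gamma}2=0
\]
at all settings. Apply Lemma~\ref{lem:tanh}. Because $\eta_l<\eta_{k-1}<\eta_k$ at the settings, $-\eta_{k-1}$ is paired with neither $\eta_l$ nor $\eta_k$. Hence $\eta_l+\eta_k=0$, and the run is balanced.

Reversing this run gives an order in $\mathcal R$ that agrees with $\sigma$ in the first $l+1$ positions, a contradiction. So $\I_0=\mathcal R$. Finally, reversing a balanced run with $l\ge1$ gives an order outside $\{\id,\rev\}$, while $\mathcal R=\{\id,\rev\}$ if there is no such run.

(ii) Modulo $H$, we have $\eta_j=z$ and $\eta_j+\eta_k=2z$. So no $\eta_j$ is constant and no $\eta_j+\eta_k$ is zero. Apply (i) to the larger npo model obtained by replacing $H$ with $K$.
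\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
For $\mu,\epsilon>0$, define
\[
\eta_1=\mu(x-0.055),\quad\eta_2=\eta_1+\epsilon(1-x),\quad\gamma=\eta_1+6x,\quad\eta_3=\gamma+\epsilon e^3x,
\]
and $\eta_j=\eta_3+j-3$ for $3<j<J$. Let $f=\rho(\eta_3)-\rho(\gamma)-\rho(\eta_2)+\rho(\eta_1)$. As $\epsilon\to0$,
\[
f/\epsilon\to e^3x\,\rho'(\eta_1+6x)-(1-x)\,\rho'(\eta_1).
\]
For $0<x<1$, the sign of this limit is the sign of the logarithm of the ratio of its two terms. As $\mu\to\infty$, that logarithm tends to $\logit x+3+6x$ if $x<0.055$, and to $\logit x+3-6x$ if $x>0.055$. To two decimals, these limits are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$x$ & 0.01 & 0.05 & 0.06 & 0.25 & 0.75 & 0.99\\ \hline
limit & $-1.54$ & $0.36$ & $-0.11$ & $0.40$ & $-0.40$ & $1.66$
\end{tabular}
\end{center}
Fix a large $\mu$ and then a small $\epsilon$. Then $f$ alternates in sign at these six points, all slopes are positive, and $\eta_1<\eta_2<\gamma<\eta_3$ on $[0.01,0.99]$. Take five zeros of $f$ in this interval as the settings. At each of them, $p_1+p_3=\rho(\gamma)$. The order that exchanges categories 2 and 3 thus has the affine logits $\eta_1,\gamma,\eta_3,\ldots,\eta_{J-1}$. It is compatible and does not belong to $G$.
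\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $Q_P=(w_ip_{ij})$, $Q_0=Q_{P_0}$, and $\hat Q=(Y_{ij}/N)$. Write $D$ for the Kullback--Leibler divergence, and put $D_N=D(\hat Q\|Q_0)$. Then
\begin{equation}\label{eq:KL}
L_N(\sigma)-l_N(\bt_0,\sigma_0)=N\Big\{D_N-\inf_{P\in\M_\sigma}D(\hat Q\|Q_P)\Big\}.
\end{equation}

(i) We may assume $\I_0\neq\PP$. Taking $s=1/2$ gives $C(P_0,P)\ge\frac12\sum(\sqrt{Q_0}-\sqrt{Q_P})^2$. By \eqref{eq:M}, each $\M_\sigma$ is closed in the set of tables. Hence $\Gamma>0$.

By Jensen's inequality, for $0\le s\le1$,
\[
sD_N+(1-s)D(\hat Q\|Q_P)\ge-\log\sum Q_0^sQ_P^{1-s}.
\]
So $\max\{D_N,D(\hat Q\|Q_P)\}\ge C(P_0,P)$. Together with \eqref{eq:KL}, this shows that
\begin{equation}\label{eq:gap}
L_N(\sigma_0)-L_N(\sigma)\ge N(\Gamma-D_N)>0\qquad\text{if }\sigma\notin\I_0\text{ and }D_N<\Gamma .
\end{equation}
Thus $\hat\sigma_N\notin\I_0$ implies $D_N\ge\Gamma$. \citet[Theorem I.3]{agrawal2020} proves that, for a multinomial sample of size $N$ on $k$ cells, $E\,e^{tND_N}\le(1-t)^{-(k-1)}$ for $0\le t<1$. Markov's inequality with $k=mJ$ gives the stated bound. The Borel--Cantelli lemma gives the almost sure statement.

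(ii) Since $\I_0\ne\PP$, the model is unsaturated. Choose $\sigma_1\notin\I_0$ and $P_1=P(\bt_1,\sigma_1)$ with $C(P_0,P_1)<\Gamma'$. By Theorem~\ref{thm:class} and the continuity of $C$, we can choose $\bt_1$ so that $\sigma_1$ is identified. As $\I_0$ is a union of cosets $\sigma G$, it is disjoint from $\sigma_1G$.

The sum of the two error probabilities is therefore at least $S_N=\sum\min(Q_0^{\otimes N},Q_{P_1}^{\otimes N})$. By the Cauchy--Schwarz inequality,
\[
2S_N\ge\Big(\sum\sqrt{Q_0Q_{P_1}}\Big)^{2N}\ge e^{-2NC(P_0,P_1)}.
\]
The theorem of \cite{chernoff1952} states that $-N^{-1}\log S_N\to C(P_0,P_1)$. These two facts give the two bounds.

(iii) Use the inner product $\langle u,v\rangle=\sum u_{ij}v_{ij}/Q_{0,ij}$, and put $e_N=\hat Q-Q_0$. For $\sigma\in\I_0$, \eqref{eq:M} shows that $\{Q_P:P\in\M_\sigma\}$ is a smooth embedded manifold through $Q_0$, of dimension $\dim\LL\geq1$. Let $\Pi_\sigma$ be the orthogonal projection on its tangent space $T_\sigma$ at $Q_0$.

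The infimum in \eqref{eq:KL} may be restricted to tables with $D(\hat Q\|Q_P)\le D_N=O(\|e_N\|^2)$. By Pinsker's inequality, these satisfy $\|Q_P-Q_0\|=O(\|e_N\|)$. Within any such distance of $Q_0$, we have uniformly $D(\hat Q\|Q_P)=\frac12\|\hat Q-Q_P\|^2+O(\|e_N\|^3)$, and the manifold is a graph over $Q_0+T_\sigma$ of height $O(\|e_N\|^2)$. The infimum is thus $\frac12\|e_N-\Pi_\sigma e_N\|^2+O(\|e_N\|^3)$. By (i), almost surely for all large $N$,
\[
R_N=\frac N2\max_{\sigma\in\I_0}\|\Pi_\sigma e_N\|^2+O(N\|e_N\|^3).
\]

The entries of any vector in $T_\sigma$ sum to zero. It follows that $N\Pi_\sigma e_N$ is a sum of $N$ bounded, centered, i.i.d.\ vectors with identity covariance on $T_\sigma$. The law of the iterated logarithm for such sums gives, almost surely,
\[
\limsup_{N\to\infty}\frac{N\|\Pi_\sigma e_N\|^2}{2\log\log N}=1 .
\]
The same law, applied to each coordinate of $e_N$, gives $N\|e_N\|^3\to0$. Since $\I_0$ is finite, the first statement follows. If the order is identified, all the $T_\sigma$ coincide, and the central limit theorem gives the second.
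\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consist}]
The first statement follows from \eqref{eq:gap}, since $D_N\to0$ almost surely. The rest combines Theorem~\ref{thm:main}(i) with Section~\ref{sec:ident}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
Fix $\sigma\notin G$.

(i) {\it Po models.} Suppose $\kappa_\sigma=0$, so that $g_\sigma'(0)=c{\mathbf 1}$ for some $c$. For baseline-category and adjacent-categories logits, $g_\sigma$ is affine. Then $\sigma$ is compatible, contrary to Theorem~\ref{thm:loglinear}. For the other two types, the chain rule gives $b\,s_{\sigma(k)}=c\,\tilde s_k$ for all $k$. Here $s_j$ and $\tilde s_k$ are the scores in \eqref{eq:score} for the po models with intercepts $g_\id(0)$ and $g_\sigma(0)$, respectively. Both sequences are strictly decreasing and $b\ne0$, so $\sigma$ is monotone. This leaves only $\sigma=\rev$ with continuation ratios. In that case, the last and first coordinates of $g_\sigma'(0)$ differ by $b\,\Phi'(0)$, which is nonzero by \eqref{eq:Phi}.

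{\it Continuation-ratio npo.} Let $l\le J-2$ be the first position with $\sigma(l)\ne l$. Apply the identity \eqref{eq:lse} to the distribution conditioned on the categories $l,\ldots,J$. It shows that the $l$th coordinate of $-g_\sigma$ is the logarithm of a sum of exponentials of affine functions. These functions include $\eta_l$, one of $\pm\eta_{l+1}$, and the sum of those two. The second derivative of this logarithm is the variance of the slopes under positive weights. It is positive unless $b_l=b_{l+1}=0$.

{\it Cumulative npo.} As $\sigma\notin\{\id,\rev\}$, some set $\{\sigma(1),\ldots,\sigma(k)\}$ is neither an initial nor a final segment of $\{1,\ldots,J\}$. Its probability is $q(x)=\epsilon_J+\sum_{j<J}\epsilon_j\rho(a_j+b_jx)$, with $\epsilon_j\in\{0,\pm1\}$ and $\epsilon_j\epsilon_l\ne0$ for some $j<l<J$. The $k$th coordinate of $g_\sigma''(0)$ is $(\logit q)''(0)$. It is a quadratic form in the slopes, in which $b_jb_l$ has coefficient
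\[
2\epsilon_j\epsilon_l\,\rho'(a_j)\rho'(a_l)\,\frac{2q(0)-1}{q(0)^2\{1-q(0)\}^2}.
\]
This is nonzero whenever $q(0)\ne1/2$. So $g_\sigma''(0)$ is an analytic function of the parameters that is not identically zero, and it vanishes only on a null set.

(ii) The space $\LL$, and hence $\M_\sigma$, does not depend on $\delta>0$. Let $\bar P$ be the table all of whose rows are the true probabilities at $x=0$. Then $\bar P\in\M_\sigma$, and $P_0\to\bar P$ as $\delta\to0$. The infimum $\Gamma_\sigma=\inf_{P\in\M_\sigma}C(P_0,P)$ may be restricted to tables with $C(P_0,P)\le C(P_0,\bar P)$, and these tend to $\bar P$ uniformly.

For $P$ and $P'$ near $\bar P$, Taylor's theorem gives, uniformly in $s\in[0,1]$,
\[
-\log\sum_{i,j}w_ip_{ij}^s(p_{ij}')^{1-s}=\frac{s(1-s)}2\sum_{i,j}w_i\frac{(p_{ij}-p'_{ij})^2}{p_{ij}}+O(|P-P'|^3).
\]
For an array $A$ with rows $A_i\in\R^{J-1}$, put $\|A\|_*^2=\sum_iw_iA_i^TW_\sigma A_i$. Maximizing over $s$ and changing to logit coordinates, we obtain
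\[
C(P,P')=\{\tfrac18+o(1)\}\,\|\gamma^\sigma(P)-\gamma^\sigma(P')\|_*^2\qquad\text{as }P,P'\to\bar P .
\]
The point of $\LL$ nearest to $\gamma^\sigma(P_0)$ tends to $\gamma^\sigma(\bar P)$, so for small $\delta$ it is the logit array of a table in $\M_\sigma$. Therefore
\[
\Gamma_\sigma=\{\tfrac18+o(1)\}\min_{A\in\LL}\|\gamma^\sigma(P_0)-A\|_*^2 .
\]

Row $i$ of $\gamma^\sigma(P_0)$ is $g_\sigma(0)+\delta u_ig_\sigma'(0)+\frac12\delta^2u_i^2g_\sigma''(0)+O(\delta^3)$. For $r=1$, the space $\LL$ consists of the arrays with rows ${\mathbf a}+cu_i{\mathbf 1}$. The minimum is then
\[
\delta^2V_1\min_c\{g_\sigma'(0)-c{\mathbf 1}\}^TW_\sigma\{g_\sigma'(0)-c{\mathbf 1}\}+O(\delta^3).
\]
For $r=2$, the rows are ${\mathbf a}+u_i{\mathbf b}$ with arbitrary ${\mathbf a},{\mathbf b}\in\R^{J-1}$. The minimum is then
\[
\tfrac14\delta^4V_2\,g_\sigma''(0)^TW_\sigma g_\sigma''(0)+O(\delta^5).
\]
In both cases, $\Gamma_\sigma=\kappa_\sigma V_r\delta^{2r}\{1+o(1)\}$. This is positive for small $\delta$, so $\sigma\notin\I_0$. Taking the minimum over the finitely many $\sigma\notin G$ completes the proof.
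\end{proof}

\end{document}
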